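\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vt}{\vartheta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gt}{G^{\mathrm{t}}}
\newcommand{\Gd}{G^{\mathrm{d}}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Distribution-free estimation of Hurst exponents \\ at the parametric rate in a stationary framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The inverse Lamperti transform maps a self-similar process $X$ with stationary increments to a stationary process with two parameters, the Hurst exponent $H$ and a time contraction $\theta$. We prove that both can be estimated at the rate $\sqrt N$ from $N$ observations, without knowing the law of $X$ and without any assumption of mixing or ergodicity. For almost every $\theta$, the Gaussian maximum-likelihood estimator has this rate for every $X$ with a finite fourth moment, and a new absolute-moment estimator has it for every $X$ with a finite variance. Ergodicity of the increments is enough to make both asymptotically normal. The exceptional values of $\theta$ cannot be avoided on a regular grid, since at such a value it can be impossible to tell $H$ from $1-H$. With Poisson observation times, the parametric rate holds for every $\theta$ and every $X$ with a finite mean.
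\end{abstract}

\section{Introduction}

A process $X$ is $H$-self-similar with stationary increments ($H$-sssi) if, for all $a>0$ and $u\geq0$, the processes $(a^{-H}X_{at})_{t\geq 0}$ and $(X_{u+t}-X_u)_{t\geq 0}$ have the same finite-dimensional distributions as $X$. We always assume that $H\in(0,1)$ and that $X_1\neq0$ almost surely. The fractional Brownian motion (fBm) is the only Gaussian example, but the class is infinite-dimensional. It contains Hermite processes, fractional stable motions, and many non-ergodic processes. The inverse Lamperti transform of $X$ with time contraction $\theta>0$, or delampertized $X$, is the stationary process~\cite{Lamperti,FBA,GarcinLamperti}
\begin{equation}\label{eq:model}
Y_t=e^{-\theta Ht}X_{\exp(\theta t)}.
\end{equation}
This model has been fitted to exchange rates with a Gaussian $X$~\cite{GarcinLamperti} and to heart rates with a stable $X$~\cite{Sapina}.

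Garcin~\cite{Garcin} compares two estimators of $(H,\theta)$ when $X$ is an fBm. One is the maximum-likelihood (ML) estimator. The other, the adapted absolute-moment (AAM) estimator, looks for the direct Lamperti transform of the data whose increments scale correctly. It is fast and gives a visual check of the model, but no rate of convergence is proved for it. In the simulations of~\cite{Garcin}, its standard deviation for $H$ stays near $0.2$ when the sample size goes from 50 to 1,000. Both methods, like the covariance method of~\cite{MM}, are designed for a Gaussian process. Yet the law of $X$ is unknown in applications, and the principle of the AAM method only involves the two symmetries of $X$. We ask whether these symmetries alone allow an accurate estimation.

The literature gives little reason to expect so. When $X$ itself is observed on a regular grid, the asymptotic theory of moment estimators is built model by model, with varying rates and limit laws~\cite{CTV,DI}. Ergodicity and mixing of $Y$ are known for particular families~\cite{MZ,SV}. The recent estimators of Wu and Peng~\cite{WP} are meant for general self-similar processes, but they assume ergodicity, involve no unknown time contraction, and come with no rate. To our knowledge, no rate has been obtained in the model~\eqref{eq:model} with an unspecified law.

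We show that the two symmetries are sufficient.
\begin{itemize}
\item For every $H$-sssi process with a finite fourth moment and almost every $\theta$, the Gaussian ML estimator converges at the rate $\sqrt N$ (Theorem~\ref{th:ML}). An estimator based on the AAM principle does so with a finite variance, and in several regimes with a finite mean (Theorem~\ref{th:BAM}). Both are asymptotically normal if the increments of $X$ are ergodic.
\item No estimator can remove the restriction to almost every $\theta$ (Theorem~\ref{th:negative}). Poisson sampling does remove it, and then a finite mean is the only assumption (Theorem~\ref{th:Poisson}).
\end{itemize}

These results do not come from a weak dependence of $Y$, whose empirical variance may converge arbitrarily slowly. They come from Theorem~\ref{th:contrast}, our main contribution: the \emph{difference} between an empirical moment of $Y$ and the same moment of the normalized increments of $X$ is of order $N^{-1/2}$. One part of this difference is due to a translation of time, and we approximate it by a martingale on a random dyadic grid. The other part is due to a dilation and is an aliasing error.

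Several tools are borrowed. The martingale approximation is that of Gordin and Hannan~\cite{Gordin,Hannan}, which Le Borgne~\cite{LeBorgne} applied to diagonal flows on homogeneous spaces. Llorente and Nicolau~\cite{LN} used averages of dyadic martingales to control sums over scales of increments of a H\"older function; this is a linear precursor of our treatment of translations. Our treatment of aliasing is inspired by the central limit theorem of Peligrad and Wu~\cite{PW} for Fourier transforms at almost every frequency, with the difference that all the harmonics of a frequency must be controlled together. Comparing the distributions of rescaled increments is an idea of Bianchi~\cite{Bianchi}, recently developed in~\cite{Angelini}.

We study the ML method first and absolute moments next. We then examine the scope of the results. The proofs are gathered in the appendices.

\section{ML estimation}

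We fix a time step $h>0$ and write $y_n=Y_{nh}$. The parameter $\vt=(H,\theta)$ is an interior point of a rectangle $\Theta=[H_-,H_+]\times[\theta_-,\theta_+]\subset(0,1)\times(0,\infty)$. We set
$$\lambda=\theta h,\qquad p=e^{-\lambda},\qquad r=p^H,\qquad c_k=(1-p^k)^H,$$
and we add a prime to these quantities when they refer to a candidate $\vt'=(H',\theta')$. ``Almost every $\theta$'' refers to the Lebesgue measure, with a null set that depends on $h$ and on the law of $X$. Gaussian limits are allowed to be degenerate.

Every square-integrable $H$-sssi process has the covariance of an fBm. Hence $\E[y_0y_k]=\rho_k(\vt)\E[X_1^2]$, where
\begin{equation}\label{eq:rho}
\rho_{k}(\vt)=\rho_{-k}(\vt)=\frac{1+r^{2k}-c_k^2}{2r^k},\qquad k\geq0.
\end{equation}
In this section we observe $\mathbf S=\mu\one+\mathbf y$, with $\mathbf y=(y_1,\dots,y_N)^\top$ and an unknown $\mu\in\R$. Let $\Sigma(\vt')=(\rho_{i-j}(\vt'))_{1\leq i,j\leq N}$. The ML estimator of $\vt$ is obtained by maximizing
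$$-\frac12\ln\det\Sigma(\vt')-\frac N2\ln(2\pi\sigma'^2)-\frac1{2\sigma'^2}(\mathbf S-\mu'\one)^\top\Sigma(\vt')^{-1}(\mathbf S-\mu'\one)$$
over $\vt'\in\Theta$, $\mu'\in\R$ and $\sigma'>0$. This is the true log-likelihood only when $X$ is an fBm.

Whittle's approximation avoids the inversion of $\Sigma$. Let $g_{\vt'}(\omega)=\sum_k\rho_k(\vt')e^{ik\omega}$, let $\langle\cdot\rangle$ be the average over $\omega\in[-\pi,\pi]$, and let $\alpha_k(\vt')$ be the Fourier coefficients of $\exp(\langle\ln g_{\vt'}\rangle)/g_{\vt'}$. The Whittle estimator minimizes $\sum_{|k|<N}\alpha_k(\vt')\hat\gamma_k$ over $\Theta$, where the $\hat\gamma_k$ are the sample autocovariances of $\mathbf S$.

We say that $X$ has \emph{ergodic increments} if the sequence $(X_{n+1}-X_n)$ is ergodic. We will also refer to the following condition on a function $f$, in which $\|\cdot\|_2$ is the $L^2$ norm:
\begin{equation}\label{eq:poly}
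\left\|\frac1L\int_0^Lf(X_{u+1}-X_u)\,du-\E[f(X_1)]\right\|_2=O(L^{-\delta})\quad\text{as }L\to\infty,\text{ for some }\delta>0.
\end{equation}
Since $\delta$ may be arbitrarily small, this condition allows long memory.

\begin{thm}\label{th:ML}
Let $X$ be any $H$-sssi process with $\E[X_1^4]<\infty$, and let $\hat\vt_N$ be the ML or the Whittle estimator.
\begin{itemize}
\item[(i)] For almost every $\theta$, $\sqrt N(\hat\vt_N-\vt)$ is bounded in probability.
\item[(ii)] If $X$ has ergodic increments, then, for almost every $\theta$, $\sqrt N(\hat\vt_N-\vt)$ converges in distribution to a centred Gaussian vector, which is the same for both estimators.
\item[(iii)] If, in addition, \eqref{eq:poly} holds for $f(x)=x^2$, then this convergence holds for every $\theta$.
\end{itemize}
\end{thm}

Appendix~\ref{sec:proofML} contains the proof. For an fBm, these estimators are asymptotically efficient by the classical theory of Gaussian sequences~\cite{Dzh}. The rate $\sqrt N$ is thus optimal, and it is reached on the whole class with no loss in the Gaussian case.

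\section{Absolute-moment estimation}

We first write the AAM principle as a family of exact identities. We then state the limit theorem for these identities, and deduce an estimator suited to heavy tails.

\subsection{Basic identity}

The direct Lamperti transform of parameter $\vt'$ gives the value $e^{n\lambda'H'}y_n$ to the time $e^{n\lambda'}$. Take the increment between the observations $n-k$ and $n$, and divide it by its duration raised to the power $H'$. The result is
$$W_{k,n}(\vt')=\frac{y_n-r'^ky_{n-k}}{c_k'}.$$
The AAM method pools increments of similar durations with a kernel. We keep instead all the normalized increments. For the true parameter they are normalized increments of $X$, so that $W_{k,n}(\vt)$ has the same law as $y_n$. For a function $f$, we define the contrasts
$$G_{k,n}=f(W_{k,n}(\vt))-f(y_n),\qquad k\geq1.$$

\subsection{Stationarity and self-similarity}

Let $f$ take its values in a real separable Hilbert space $\mathcal H$. We call $f$ \emph{admissible with exponent} $\gamma\in(0,1)$ if $\|f(X_1)\|_2<\infty$ and, for $0\leq u\leq1$,
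\begin{equation}\label{eq:admissible}
\|f(X_{1+u}-X_u)-f(X_1)\|_2+\|f(e^{-Hu}X_{\exp(u)})-f(X_1)\|_2\leq Cu^\gamma.
\end{equation}
An increment of duration $u$ has the law of $u^HX_1$, so that~\eqref{eq:admissible} follows from a moment condition. If $\E[X_1^4]<\infty$, the Cauchy--Schwarz inequality shows that $f(x)=x^2$ is admissible with $\gamma=H$. If $\E|X_1|^\epsilon<\infty$ for some $\epsilon\in(0,1]$, every bounded Lipschitz $f$ is admissible with $\gamma=\epsilon H/2$, because $\|f(x)-f(x')\|^2\leq C|x-x'|^\epsilon$.

\begin{thm}\label{th:contrast}
Let $X$ be any $H$-sssi process and let $f$ be admissible with exponent $\gamma$.
\begin{itemize}
\item[(i)] For almost every $\theta$ and every $\eta\in[0,\gamma)$, there is a constant $C$ such that
\begin{equation}\label{eq:rate}
\left\|\sum_{n=1}^NG_{k,n}\right\|_2\leq Cp^{k\eta}\sqrt N\qquad\text{for all }k,N\geq1.
\end{equation}
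\item[(ii)] Assume that $X$ has ergodic increments. Then $(y_n)$ is ergodic for every $\theta$, and the following holds for almost every $\theta$. If $a_k\in\mathcal H$ and $\sum_k\|a_k\|p^{k\eta}<\infty$ for some $\eta\in[0,\gamma)$, the finite-dimensional distributions of
$$t\mapsto\frac1{\sqrt N}\sum_{1\leq n\leq Nt}\ \sum_{k\geq1}(a_k,G_{k,n})_{\mathcal H}$$
converge to those of a constant multiple of a Brownian motion.
\item[(iii)] If $X$ has ergodic increments and~\eqref{eq:poly} holds, then (i) and (ii) hold for every $\theta$.
\end{itemize}
\end{thm}

We prove Theorem~\ref{th:contrast} in Appendix~\ref{sec:proofContrast}. The factor $p^{k\eta}$ is needed for Theorem~\ref{th:ML}, since the Gaussian score involves all the lags.

\subsection{The bounded absolute-moment method}

To allow for heavy tails, we compress each value $x$ into $(1+x^2)^{-1}$ before taking moments. With $K=\lceil\ln N\rceil$, the \emph{bounded absolute-moment} (BAM) estimator is computed from $y_1,\dots,y_N$ by minimizing over $\Theta$
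\begin{equation}\label{eq:BAM}
D_N(\vt')=\sum_{j,k=1}^K4^{-j-k}\left(\frac1{N-K}\sum_{n=K+1}^N\left[\frac1{(1+W_{k,n}(\vt')^2)^j}-\frac1{(1+y_n^2)^j}\right]\right)^2.
\end{equation}
It corresponds to the bounded Lipschitz function $f_*(x)=(2^{-j}(1+x^2)^{-j})_{j\geq1}$, with values in $\ell^2$.

\begin{thm}\label{th:BAM}
Let $X$ be any $H$-sssi process with $\E|X_1|<\infty$. Assume one of the following:
\begin{itemize}
\item[(a)] $\E[X_1^2]<\infty$;
\item[(b)] $H_+<1/2$;
\item[(c)] $\E|X_1|^\alpha<\infty$ for some $\alpha\in(1,2)$ such that $\alpha H_->1$;
\item[(d)] $h\leq h_0$, where $h_0>0$ depends only on $\Theta$.
\end{itemize}
Let $\hat\vt_N$ be the BAM estimator. For almost every $\theta$, $\sqrt N(\hat\vt_N-\vt)$ is bounded in probability. If $X$ has ergodic increments, it converges in distribution to a centred Gaussian vector for almost every $\theta$, and for every $\theta$ if~\eqref{eq:poly} also holds for $f_*$.
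\end{thm}

The proof is given in Appendix~\ref{sec:proofBAM}. Conditions (a)--(d) serve only to show that the basic identities determine $\vt$.

\subsection{Algorithm}

Algorithm~\ref{algo} evaluates~\eqref{eq:BAM} in $O(N\ln^2N)$ operations. It requires no kernel, no set of scales and no matrix inversion.

\begin{algorithm}[htbp]
\caption{Objective function of the BAM method}\label{algo}
\DontPrintSemicolon
\KwIn{a candidate $(H',\theta')$, the step $h$, the observations $y_1,\dots,y_N$}
$K=\lceil\ln N\rceil$ and $D=0$\;
\For{$k=1,\dots,K$}{
  $W_n=(y_n-e^{-khH'\theta'}y_{n-k})/(1-e^{-kh\theta'})^{H'}$ for $K<n\leq N$\;
  \For{$j=1,\dots,K$}{
    $M=$ average of $(1+W_n^2)^{-j}-(1+y_n^2)^{-j}$ over $K<n\leq N$\;
    $D=D+4^{-j-k}M^2$\;
  }
}
\KwOut{$D$}
\end{algorithm}

\section{Scope of the results}

\subsection{Two obstructions}

The next theorem shows that the exceptional values of $\theta$ belong to the problem and not to our estimators. It also shows that the moments themselves obey no analogue of Theorem~\ref{th:contrast}.

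\begin{thm}\label{th:negative}
\begin{itemize}
\item[(i)] Assume that $e^{\theta h}$ is transcendental. For every $H<1/2$ close enough to $1/2$, there are an $H$-sssi process and a $(1-H)$-sssi process, with all moments finite, such that the laws of the two sequences $(y_n)$ obtained with this $\theta$ are not mutually singular. Hence no estimator of the Hurst exponent is consistent for both, even if $\theta$ is known.
\item[(ii)] Let $H\in(0,1)$ and $\delta_N\downarrow0$. There is an $H$-sssi process with all moments finite such that, for almost every $\theta$ and in probability,
$$\frac1N\sum_{n=1}^Ny_n^2\to1\qquad\text{and}\qquad\frac1{\delta_N}\left|\frac1N\sum_{n=1}^Ny_n^2-1\right|\to\infty.$$
\end{itemize}
\end{thm}

The processes are built in Appendix~\ref{sec:proofNegative}. The order of the quantifiers in Theorems~\ref{th:ML} and~\ref{th:BAM} is therefore essential. For a given process, almost every $\theta$ is harmless. For a given $\theta$ outside a countable set, there is a persistent process that can be mistaken for an anti-persistent one, however long the sample.

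\subsection{Impact of the observation times}

Poisson sampling is the classical remedy for aliasing~\cite{SS}. Suppose that $Y$ is observed at the points $t_1<t_2<\cdots$ in $[0,L]$ of a homogeneous Poisson process independent of $X$. Let $\Delta_n=t_n-t_{n-1}$ and
$$W(t,\Delta;\vt')=\frac{Y_t-e^{-H'\theta'\Delta}Y_{t-\Delta}}{(1-e^{-\theta'\Delta})^{H'}}.$$
We replace the lags by weights on the durations. With $K=\lceil\ln L\rceil$, let $\hat\vt_L$ minimize over $\Theta$
$$\sum_{j,k=1}^K4^{-j-k}\left(\frac1L\sum_{n\geq2:\,t_n\leq L}\Delta_ne^{-k\Delta_n}\left[\frac1{(1+W(t_n,\Delta_n;\vt')^2)^j}-\frac1{(1+Y_{t_n}^2)^j}\right]\right)^2.$$

\begin{thm}\label{th:Poisson}
For every $H$-sssi process with $\E|X_1|<\infty$, every $\theta$, and every intensity of the Poisson process, $\sqrt L(\hat\vt_L-\vt)$ is bounded in probability as $L\to\infty$.
\end{thm}

This is proved in Appendix~\ref{sec:proofPoisson}.

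\subsection{Non-Gaussian models and model specification}

Hermite processes and linear fractional stable motions have ergodic increments and no exceptional $\theta$. Indeed, restricting the kernel that represents $X_1$ to $[-m,m]$ in each variable approximates $u\mapsto X_{u+1}-X_u$ by a $2m$-dependent process. The error is a negative power of $m$, in every $L^q$ that contains $X_1$. Taking $m=\sqrt L$ gives~\eqref{eq:poly} for $f_*$, and also for $x^2$ in the Hermite case. Theorem~\ref{th:ML}(iii) thus covers Hermite processes of every order. Theorem~\ref{th:BAM} covers linear fractional stable motions of index greater than 1 under (b), (c) or (d).

Theorem~\ref{th:contrast} also turns the visual check of~\cite{Garcin} into a test. For a candidate $\vt'$, average a bounded Lipschitz real contrast over each of $m\geq2$ consecutive blocks of equal length, and form the Student statistic of these $m$ averages. Under the conclusion of Theorem~\ref{th:contrast}(ii), and if the limit variance is not zero, this statistic converges at $\vt'=\vt$ to a Student law with $m-1$ degrees of freedom. The candidates that are not rejected form an asymptotic confidence region, and an empty region rejects the model. This only requires a moment of some positive order.

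\section{Conclusion}

The ML method and the AAM principle, both proposed for the delampertized fBm, extend to self-similar processes with stationary increments of unknown law. The parametric rate follows from the two symmetries and a moment condition, and asymptotic normality follows from ergodicity. For finite-variance processes, the only obstruction is a resonance with the sampling grid, which random observation times remove. We have not settled whether the limit variances are always positive, nor whether a finite mean suffices on a regular grid outside cases (a)--(d).

\begin{thebibliography}{99}

\bibitem{Angelini}
D.~Angelini.
\newblock Distribution-based inference on self-similarity under long-range dependence via Gr\"unwald-Letnikov filtering.
\newblock arXiv:2606.27932, 2026.

\bibitem{Bianchi}
S.~Bianchi.
\newblock A new distribution-based test of self-similarity.
\newblock {\em Fractals}, 12(3):331--346, 2004.

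\bibitem{Billingsley}
P.~Billingsley.
\newblock {\em Convergence of probability measures}.
\newblock Wiley, second edition, 1999.

\bibitem{CTV}
A.~Chronopoulou, F.~Viens, and C.~Tudor.
\newblock Self-similarity parameter estimation and reproduction property for non-Gaussian Hermite processes.
\newblock arXiv:0807.1208, 2008.

\bibitem{DI}
T.T.N. Dang and J.~Istas.
\newblock Estimation of the Hurst and the stability indices of a $H$-self-similar stable process.
\newblock arXiv:1506.05593, 2015.

\bibitem{Dzh}
K.~Dzhaparidze.
\newblock {\em Parameter estimation and hypothesis testing in spectral analysis of stationary time series}.
\newblock Springer, 1986.

\bibitem{FBA}
P.~Flandrin, P.~Borgnat, and P.-O. Amblard.
\newblock From stationarity to self-similarity, and back: Variations on the Lamperti transformation.
\newblock In {\em Processes with long-range correlations}, pages 88--117. Springer, 2003.

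\bibitem{GarcinLamperti}
M.~Garcin.
\newblock Hurst exponents and delampertized fractional Brownian motions.
\newblock {\em International journal of theoretical and applied finance}, 22(5):1--26, 2019.

\bibitem{Garcin}
M.~Garcin.
\newblock A comparison of maximum likelihood and absolute moments for the estimation of Hurst exponents in a stationary framework.
\newblock arXiv:2003.02566, 2020.

\bibitem{Gordin}
M.I. Gordin.
\newblock The central limit theorem for stationary processes.
\newblock {\em Soviet mathematics doklady}, 10:1174--1176, 1969.

\bibitem{Hannan}
E.J. Hannan.
\newblock Central limit theorems for time series regression.
\newblock {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 26:157--170, 1973.

\bibitem{Krengel}
U.~Krengel.
\newblock {\em Ergodic theorems}.
\newblock De Gruyter, 1985.

\bibitem{Lamperti}
J.~Lamperti.
\newblock Semi-stable stochastic processes.
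\newblock {\em Transactions of the American mathematical society}, 104(1):62--78, 1962.

\bibitem{LP}
G.~Last and M.~Penrose.
\newblock {\em Lectures on the Poisson process}.
\newblock Cambridge university press, 2017.

\bibitem{LeBorgne}
S.~Le~Borgne.
\newblock Principes d'invariance pour les flots diagonaux sur $\mathrm{SL}(d,\R)/\mathrm{SL}(d,\Z)$.
\newblock {\em Annales de l'institut Henri Poincar\'e, probabilit\'es et statistiques}, 38(4):581--612, 2002.

\bibitem{LN}
J.G. Llorente and A.~Nicolau.
\newblock Oscillation of H\"older continuous functions.
\newblock arXiv:1301.4671, 2013.

\bibitem{MS}
M.~Maejima and K.~Sato.
\newblock Semi-selfsimilar processes.
\newblock {\em Journal of theoretical probability}, 12:347--373, 1999.

\bibitem{MZ}
M.~Magdziarz and T.~\.Z\'orawik.
\newblock Lamperti transformation -- cure for ergodicity breaking.
\newblock {\em Communications in nonlinear science and numerical simulation}, 71:202--211, 2019.

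\bibitem{MM}
M.~Mossberg and E.~Mossberg.
\newblock A note on parameter estimation in Lamperti transformed fractional Ornstein-Uhlenbeck processes.
\newblock {\em IFAC proceedings volumes}, 45(16):1067--1072, 2012.

\bibitem{PW}
M.~Peligrad and W.B. Wu.
\newblock Central limit theorem for Fourier transforms of stationary processes.
\newblock {\em Annals of probability}, 38(5):2009--2022, 2010.

\bibitem{Pitt}
L.D. Pitt.
\newblock Local times for Gaussian vector fields.
\newblock {\em Indiana university mathematics journal}, 27(2):309--330, 1978.

\bibitem{Sapina}
M.~\v{S}apina, M.~Garcin, K.~Kramari\'c, K.~Milas, D.~Brdari\'c, and M.~Piri\'c.
\newblock The Hurst exponent of heart rate variability in neonatal stress, based on a mean-reverting fractional L\'evy stable motion.
\newblock {\em Fluctuation and noise letters}, 19(3):2050026, 2020.

\bibitem{SS}
H.S. Shapiro and R.A. Silverman.
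\newblock Alias-free sampling of random noise.
\newblock {\em Journal of the society for industrial and applied mathematics}, 8(2):225--248, 1960.

\bibitem{SV}
F.~Shokrollahi and S.~Vahdati.
\newblock Lamperti scaling for fractional Gaussian processes with non-stationary increments.
\newblock arXiv:2601.02558, 2026.

\bibitem{SW}
E.M. Stein and N.J. Weiss.
\newblock On the convergence of Poisson integrals.
\newblock {\em Transactions of the American mathematical society}, 140:35--54, 1969.

\bibitem{WP}
W.~Wu and Q.~Peng.
\newblock Estimation of the self-similarity index of non-stationary increments self-similar processes via Lamperti transformations.
\newblock arXiv:2602.21764, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:contrast}}\label{sec:proofContrast}

In all the proofs, the constant $C$ may change from line to line.

\subsection{Two flows and a filtration}

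We extend $X$ to an $H$-sssi process indexed by $\R$. It is continuous in probability, so we can take it measurable. Let $\Omega$ be the Polish space of measurable functions on $\R$, modulo null sets and additive constants, with the topology of local convergence in measure. The maps
$$\tau_ux=x(u+\cdot),\qquad T^tx=e^{-Ht}x(e^t\,\cdot)$$
are continuous flows on $\Omega$ that preserve the law of $X$. An increment $X_t-X_s$ is the limit in probability of the difference between the medians of the path on short intervals starting at $t$ and at $s$. Increments are therefore random variables on $\Omega$. They transform in the obvious way under both flows, and they generate the Borel $\sigma$-field up to null sets.

We add a random dyadic grid. Let $U$ be uniform on $[0,1)$ and let $(\varepsilon_l)_{l\in\Z}$ be uniform on $\{0,1\}$, all these variables and $X$ being independent. The grid $\Gamma$ is the family of intervals
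$$2^U\Big([i2^j,(i+1)2^j)-\sum_{l<j}\varepsilon_l2^l\Big),\qquad i,j\in\Z.$$
Given $U$, the intervals of level $j$ form a partition with a uniform offset, and this partition determines the finer ones. So $\tau_u\Gamma=\Gamma-u$ has the law of $\Gamma$. The flow $T^t\Gamma=e^{-t}\Gamma$ is the suspension of a Bernoulli shift under the constant roof $\ln2$. It preserves the law of $\Gamma$, and its time-$\lambda$ map is ergodic if $\lambda/\ln2$ is irrational. Both flows act on the pair $(X,\Gamma)$, and
\begin{equation}\label{eq:commute}
\tau_u\circ T^t=T^t\circ\tau_{u\exp(t)}.
\end{equation}

For $s\in\R$, let $I_s$ be the interval of $\Gamma$ that contains $0$ and has its length in $(e^s/2,e^s]$. For a square-integrable $\mathcal H$-valued function $G$ of $(X,\Gamma)$, we set
$$A_sG=\frac1{|I_s|}\int_{I_s}G\circ\tau_u\,du.$$
Let $\mathcal F_s$ be the $\sigma$-field of the Borel sets $B$ such that $1_B(\tau_uz)=1_B(z)$ for all $z$ and all $u\in I_s(z)$. It decreases with $s$. We claim that $A_sG=\E[G|\mathcal F_s]$. If $u\in I_s(z)$, then $I_s(\tau_uz)=I_s(z)-u$, so that $A_sG$ is $\mathcal F_s$-measurable. Moreover, $u\in I_s(z)$ if and only if $-u\in I_s(\tau_uz)$. For $B\in\mathcal F_s$, invariance under $\tau_u$ thus gives
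$$\E[1_BA_sG]=\int_\R\E\left[\frac{1_B1_{u\in I_s}}{|I_s|}\,G\circ\tau_u\right]du=\int_\R\E\left[\frac{1_B1_{-u\in I_s}}{|I_s|}\,G\right]du=\E[1_BG],$$
which proves the claim. Since $I_s\circ T^t=e^{-t}I_{s+t}$, equation~\eqref{eq:commute} yields
\begin{equation}\label{eq:shift}
(A_sG)\circ T^t=A_{s+t}(G\circ T^t).
\end{equation}
If $G$ depends only on $X$, Minkowski's inequality, applied conditionally on $\Gamma$, gives
\begin{equation}\label{eq:fine}
\|G-A_sG\|_2\leq\sup_{|u|\leq e^s}\|G\circ\tau_u-G\|_2.
\end{equation}

\subsection{Martingale approximation}

We write
$$S_NG=\sum_{n=1}^NG\circ T^{n\lambda},\qquad[G]=\limsup_{N\to\infty}\frac{\|S_NG\|_2}{\sqrt N},\qquad P_j=A_{j\lambda}-A_{(j+1)\lambda}.$$
The $P_j$ are mutually orthogonal projections. By~\eqref{eq:shift}, composition with $T^{n\lambda}$ maps the range of $P_j$ onto that of $P_{j+n}$. Hence $\|S_NP_jG\|_2=\sqrt N\|P_jG\|_2$. Let $\mathcal M$ be the vector space of the $G$ such that $[G-m]=0$ for some $m$ in the range of $P_0$.

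\begin{lem}\label{lem:mart}
The space $\mathcal M$ is closed for the seminorm $[\cdot]$. If
$$\Lambda(G)=\sum_{j\geq0}\left(\|A_{j\lambda}G\|_2+\|G-A_{-j\lambda}G\|_2\right)$$
is finite, then $G\in\mathcal M$ and $\|S_NG\|_2\leq\Lambda(G)\sqrt N$. If $T^\lambda$ is ergodic for $(X,\Gamma)$ and $G\in\mathcal M$ is real, the finite-dimensional distributions of $t\mapsto N^{-1/2}S_{\lfloor Nt\rfloor}G$ converge to those of $[G]$ times a Brownian motion.
\end{lem}

\begin{proof}
On the range of $P_0$, the seminorm is the $L^2$ norm, for which this range is complete. So $\mathcal M$ is closed. By telescoping, $[G-G\circ T^{j\lambda}]=0$ for every $G$, so that $\mathcal M$ contains the range of every $P_j$. If $\Lambda(G)<\infty$, then $G=\sum_jP_jG$ with $\sum_j\|P_jG\|_2\leq\Lambda(G)$, which gives the second assertion. Finally, for a real $m$ in the range of $P_0$, $(m\circ T^{-n\lambda})_n$ is a stationary sequence of square-integrable martingale differences. When it is ergodic, its normalized partial sums converge to $\|m\|_2$ times a Brownian motion~\cite[Theorem 18.3]{Billingsley}. By stationarity, reversing time only reverses the order of the increments, and the last assertion follows.
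\end{proof}

\subsection{Aliasing}

Let $\mathcal K_N(x)=N^{-1}|\sum_{n=1}^Ne^{inx}|^2$ be the Fej\'er kernel, which satisfies
\begin{equation}\label{eq:fejer}
\mathcal K_N(x)\leq\min\left(N,\frac{\pi^2}{Nx^2}\right),\qquad|x|\leq\pi.
\end{equation}
For a finite measure $\nu$ on $\R$, let $V_N(\lambda,\nu)=\int_{|\lambda\omega|\geq\pi}\mathcal K_N(\lambda\omega)\,\nu(d\omega)$.

\begin{lem}\label{lem:alias}
If $\int\ln(2+|\omega|)\,\nu(d\omega)<\infty$, then $\sup_NV_N(\lambda,\nu)<\infty$ for almost every $\lambda>0$. Moreover, for every compact interval $I\subset(0,\infty)$,
$$\int_I\limsup_{N\to\infty}V_N(\lambda,\nu)\,d\lambda\leq C_I\,\nu(\R),$$
where $C_I$ depends only on $I$.
\end{lem}

\begin{proof}
We may assume that $\nu$ is carried by $[0,\infty)$. We use the variable $\zeta=2\pi/\lambda$, in an interval $[\zeta_0,\zeta_1]$ with $\zeta_0>0$. Write $V_N=\sum_{m\geq1}V_{N,m}$, where $V_{N,m}$ is the integral over $[(m-\frac12)\zeta,(m+\frac12)\zeta)$. This interval lies in $E_m=[m\zeta_0/2,2m\zeta_1]$. Let $e_m=\nu(E_m)/m$. A given $\omega$ belongs to $E_m$ only if $\omega/(2\zeta_1)\leq m\leq2\omega/\zeta_0$, so that
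$$\sum_me_m\leq C\nu(\R),\qquad\sum_me_m\ln m<\infty.$$

The bound in~\eqref{eq:fejer} is a nonincreasing function of $|x|$ whose integral over $\R$ is $4\pi$. Therefore $V_m^*(\zeta)=\sup_NV_{N,m}$ is at most $C$ times the Hardy--Littlewood maximal function of $\nu|_{E_m}$ at the point $m\zeta$. By the weak-type maximal inequality, the set $\{\zeta:V_m^*(\zeta)>t\}$ has measure at most $Ce_m/t$. We add these estimates by truncation, as in~\cite{SW}:
$$\int_{\zeta_0}^{\zeta_1}\min(V_m^*,1)\,d\zeta\leq\frac{\zeta_1}{m^2}+\int_{m^{-2}}^1\frac{Ce_m}t\,dt=\frac{\zeta_1}{m^2}+2Ce_m\ln m.$$
This is summable, and each $V_m^*$ is finite almost everywhere. Hence $\sum_mV_m^*<\infty$ almost everywhere, which is the first assertion.

Let $\varphi$ be the density of the absolutely continuous part of $\nu$. For almost every $\zeta$ and all $m$, $\nu([m\zeta-\epsilon,m\zeta+\epsilon])/(2\epsilon)\to\varphi(m\zeta)$ as $\epsilon\to0$. By~\eqref{eq:fejer}, the part of $V_{N,m}$ coming from outside any fixed neighbourhood of $m\zeta$ tends to zero. The maximal bound, applied to the restriction of $\nu$ to a shrinking neighbourhood, then gives $\limsup_NV_{N,m}\leq C\varphi(m\zeta)$. As the series is dominated by $\sum_mV_m^*$, we get $\limsup_NV_N\leq C\sum_m\varphi(m\zeta)$. The integral of the right-hand side over $[\zeta_0,\zeta_1]$ is at most $C\sum_me_m$.
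\end{proof}

Let $\nu_R$ be the spectral measure of a square-integrable $R$, defined by $\E[(R\circ T^t,R)_{\mathcal H}]=\int e^{it\omega}\nu_R(d\omega)$. For $b\in\R$ and $\eta\in[0,1]$, we have
\begin{equation}\label{eq:dilation}
\begin{split}
\frac1N\|S_N(R\circ T^b-R)\|_2^2&=\int\mathcal K_N(\lambda\omega)|e^{ib\omega}-1|^2\,\nu_R(d\omega)\\
&\leq\frac{\pi^2b^2}{N\lambda^2}\|R\|_2^2+4|b|^{2\eta}\,V_N(\lambda,|\omega|^{2\eta}\nu_R).
\end{split}
\end{equation}
Here we used~\eqref{eq:fejer} when $|\lambda\omega|<\pi$, and $|e^{ix}-1|\leq2|x|^\eta$ elsewhere.

\subsection{End of the proof}

\begin{proof}[Proof of Theorem~\ref{th:contrast}]
Let $F=f(X_1)$. For $v\in(0,1)$, put $b=\ln(1-v)$ and $F_b=F\circ T^b$. We split a contrast into a translation part and a dilation part:
\begin{equation}\label{eq:split}
f\left(\frac{X_1-X_v}{(1-v)^H}\right)-f(X_1)=\Gt+\Gd,\qquad\Gt=F_b\circ\tau_v-F_b,\qquad\Gd=F_b-F.
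\end{equation}
For $v=p^k$, we have $G_{k,n}=(\Gt+\Gd)\circ T^{n\lambda}$ and $|b|\leq p^k/(1-p)$. By invariance, and because $F\in L^2$, condition~\eqref{eq:admissible} gives $\|F\circ\tau_u-F\|_2+\|F\circ T^u-F\|_2\leq C|u|^\gamma$ for all real $u$.

\begin{itemize}
\item \emph{The translation part.} By~\eqref{eq:commute}, $\|F_b\circ\tau_u-F_b\|_2\leq C|u|^\gamma/(1-v)$. With~\eqref{eq:fine}, this gives
$$\|\Gt-A_s\Gt\|_2\leq\frac{C\min(v,e^s)^\gamma}{1-v}\leq\frac{Cv^\eta e^{(\gamma-\eta)s}}{1-v}.$$
Next, $A_s\Gt=|I_s|^{-1}\int(1_{I_s+v}-1_{I_s})(u)\,F_b\circ\tau_u\,du$, and the difference of indicators is supported by a set of measure at most $2v$. Conditioning on $\Gamma$, we get $\|A_s\Gt\|_2\leq Cve^{-s}$. Thus, for every $\lambda>0$ and $\eta\in[0,\gamma)$,
\begin{equation}\label{eq:translation}
\Lambda(\Gt)\leq\frac{Cv^\eta}{1-v},\qquad0<v<1.
\end{equation}
By Lemma~\ref{lem:mart}, $\Gt$ belongs to $\mathcal M$ and satisfies the bound in~\eqref{eq:rate}.

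\item \emph{Statement (i).} We have $\int(1-\cos u\omega)\,\nu_F(d\omega)\leq Cu^{2\gamma}$. Averaging over $u\in[0,2/M]$ gives $\nu_F(|\omega|\geq M)\leq CM^{-2\gamma}$. So Lemma~\ref{lem:alias} applies to $|\omega|^{2\eta}\nu_F$ for each rational $\eta\in[0,\gamma)$. By~\eqref{eq:dilation}, for almost every $\lambda$, $\Gd$ satisfies the bound in~\eqref{eq:rate} for all these $\eta$, hence for all $\eta\in[0,\gamma)$.

\item \emph{Ergodicity.} From now on, $X$ has ergodic increments. The flow $\tau$ is then ergodic on $\Omega$. Indeed, the conditional expectation of an invariant function given $(X_{i2^{-m}})_{i\in\Z}$ is invariant under $\tau_{2^{-m}}$. It is constant because the increments of step $2^{-m}$ are ergodic by self-similarity, and we let $m\to\infty$.

For a centred $R\in L^2(\Omega)$, the mean ergodic theorem, applied given $\Gamma$, shows that $A_sR\to0$ as $s\to\infty$. By~\eqref{eq:fine}, $A_sR\to R$ as $s\to-\infty$. So $R$ is in the closure of the union $\mathcal C$ of the ranges of $A_{-s}-A_s$, $s>0$. By~\eqref{eq:shift}, if $R_1,R_2\in\mathcal C$, then $R_1\circ T^t$ is orthogonal to $R_2$ for large $t$. The flow $T$ is thus mixing on $\Omega$, an instance of the Mautner phenomenon. In particular $(y_n)$ is ergodic. The product of a mixing map and an ergodic map is ergodic, so $T^\lambda$ is ergodic for $(X,\Gamma)$ when $\lambda/\ln2$ is irrational.

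\item \emph{Statement (ii).} Choose $F^{(i)}\in\mathcal C$ such that $R_i=F-\E[F]-F^{(i)}$ satisfies $\sum_i\|R_i\|_2^2<\infty$. We may replace $F^{(i)}$ by $\epsilon_i^{-1}\int_0^{\epsilon_i}F^{(i)}\circ T^t\,dt$ with a small $\epsilon_i$. This function is still in $\mathcal C$, and its spectral measure has a finite second moment. Since $\nu_{R_i}\leq2\nu_F+2\nu_{F^{(i)}}$, Lemma~\ref{lem:alias} applies to each $\nu_{R_i}$. Its second assertion shows that $\sum_i\limsup_NV_N(\lambda,\nu_{R_i})<\infty$ for almost every $\lambda$.

For such a $\lambda$ and every $b$, \eqref{eq:dilation} with $\eta=0$ gives $[R_i\circ T^b-R_i]\to0$. So $\Gd$ is the limit, for $[\cdot]$, of $F^{(i)}\circ T^b-F^{(i)}\in\mathcal C\subset\mathcal M$. It follows that $G_{k,0}\in\mathcal M$ for all $k$. By~\eqref{eq:rate}, the series $\sum_k(a_k,G_{k,0})_{\mathcal H}$ converges in $L^2$ and for $[\cdot]$. Its sum belongs to the real-valued version of $\mathcal M$, and Lemma~\ref{lem:mart} concludes.

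\item \emph{Statement (iii).} Fix any $\lambda>0$. If $\lambda/\ln2$ is rational, then $\lambda/\ln3$ is not, and we use a triadic grid, which only changes constants. Condition~\eqref{eq:poly} gives $\|A_sF-\E[F]\|_2\leq Ce^{-\delta s}$ for $s\geq0$. For $v=p^k$, we have $\|\Gd\|_2\leq Cv^\gamma$. Using~\eqref{eq:shift} and~\eqref{eq:fine}, we obtain, for $s\geq0$,
$$\|A_s\Gd\|_2\leq C\min(v^\gamma,e^{-\delta s}),\qquad\|\Gd-A_{-s}\Gd\|_2\leq C\min(v^\gamma,e^{-\gamma s}).$$
Hence $\Lambda(\Gd)\leq Cv^\eta$ for every $\eta\in[0,\gamma)$. Lemma~\ref{lem:mart} gives~\eqref{eq:rate} and $G_{k,0}\in\mathcal M$, and we conclude as in (ii).\qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{th:ML}}\label{sec:proofML}

We write $\kappa=H\lambda$, so that $r=e^{-\kappa}$. A dot denotes the derivative with respect to the parameter, at $\vt$, in a direction $(\dot H,\dot\theta)$.

\begin{lem}\label{lem:rho}
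The sequence $(\rho_k(\vt))_k$ determines $\vt$. If $\dot\rho_k=0$ for all $k$, then $\dot H=\dot\theta=0$.
\end{lem}

\begin{proof}
The binomial series turns~\eqref{eq:rho} into
\begin{equation}\label{eq:series}
\rho_k=\frac12e^{-k\lambda H}+\frac12\sum_{j\geq1}(-1)^{j+1}\binom{2H}je^{-k\lambda(j-H)}.
\end{equation}
These are the moments of a finite signed measure on $(0,1)$, so they determine the exponents that occur. If $H=1/2$, the only exponent is $\lambda/2$. Otherwise there are infinitely many, and those other than the two smallest are $\lambda(j-H)$, $j\geq2$. In both cases we recover $\lambda$ and $H$. Next,
$$\dot\rho_k=-\frac k2\dot\kappa e^{-k\kappa}+\left(\dot H-kH(\dot\lambda-\dot\kappa)\right)e^{-k(\lambda-\kappa)}+O\left(ke^{-k(2\lambda-\kappa)}\right).$$
Suppose that this vanishes for all $k$. If $H\neq1/2$, the two leading exponents differ, so $\dot\kappa=\dot H=0$. If $H=1/2$, the leading terms add up to $(\dot H-k\dot\lambda/2)e^{-k\lambda/2}$, so $\dot H=\dot\lambda=0$.
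\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ML}]
We fix $\theta$ such that~\eqref{eq:rate} holds for $f(x)=x^2$ and all $\eta<H$.
\begin{itemize}
\item \emph{The spectral density.} By~\eqref{eq:series}, $\rho_k(\vt')$ and each of its derivatives decay exponentially in $k$, uniformly on $\Theta$. So $g_{\vt'}(\omega)$ is smooth, and holomorphic in $\omega$ in a fixed strip. We check that it does not vanish on $\R$. For an fBm $B$ and $0<\epsilon\leq1$, the conditional variance of $B_1$ given $\{B_s:|s-1|\geq\epsilon\}$ is positive~\cite[Lemma 7.1]{Pitt}. The Gaussian sequence with correlations $\rho_k(\vt')$ therefore has a positive interpolation error. By Kolmogorov's formula this error is $\langle1/g_{\vt'}\rangle^{-1}$, and a smooth nonnegative function with an integrable reciprocal has no zero. Consequently, the Fourier coefficients of $1/g_{\vt'}$, the $\alpha_k(\vt')$, and their derivatives decay exponentially, uniformly on $\Theta$.

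\item \emph{The sample correlations.} Until the last step, we use the uncentred covariances $\hat\gamma_{\pm k}=N^{-1}\sum_{n=k+1}^Ny_ny_{n-k}$. For $k\geq1$, equation~\eqref{eq:rho} gives
$$y_ny_{n-k}-\rho_ky_n^2=-\frac{c_k^2}{2r^k}G_{k,n}+\frac{r^k}2(y_{n-k}^2-y_n^2).$$
Summing over $n$, we get
\begin{equation}\label{eq:gamma}
\hat\gamma_k-\rho_k\hat\gamma_0=-\frac{c_k^2}{2r^kN}\sum_{n=1}^NG_{k,n}+e_{k,N},\qquad\|e_{k,N}\|_2\leq\frac{Ck}N.
\end{equation}
Since $\eta$ can be arbitrarily close to $H$ in~\eqref{eq:rate}, $\|\hat\gamma_k-\rho_k\hat\gamma_0\|_2\leq C_\epsilon e^{\epsilon k}/\sqrt N$ for every $\epsilon>0$. Let $Q_N(\vt')=\sum_k\alpha_k(\vt')\hat\gamma_k$ and $Q(\vt')=\sum_k\alpha_k(\vt')\rho_k(\vt)$. We obtain
\begin{equation}\label{eq:QN}
\|Q_N-\hat\gamma_0Q\|_{C^2(\Theta)}=O_P(N^{-1/2}).
\end{equation}
By Birkhoff's theorem, $\hat\gamma_0$ converges almost surely to a conditional expectation $\gamma_\infty$ of $y_0^2$, which is positive.

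\item \emph{The minimizer.} We have $\ln Q(\vt')=\langle\ln g_\vt\rangle+\ln\langle e^{-\psi}\rangle$, where $\psi$ is $\ln(g_{\vt'}/g_\vt)$ minus its average. By Jensen's inequality, the minimum is reached exactly when $g_{\vt'}/g_\vt$ is constant. As $\rho_0=1$, Lemma~\ref{lem:rho} shows that this means $\vt'=\vt$. The Hessian $J$ of $\ln Q$ at $\vt$ is the covariance matrix of $\nabla\ln g_\vt(\omega)$ for a uniform $\omega$. If $\dot g_\vt/g_\vt$ is constant, this constant is $\dot\rho_0=0$, so $J$ is positive definite by Lemma~\ref{lem:rho}.

Let $\hat\vt_N$ minimize any criterion that equals $\ln Q_N$ up to an additive constant and a term $O_P(1/N)$ in $C^2(\Theta)$. By~\eqref{eq:QN} it is consistent, and a Taylor expansion of the gradient gives
$$\hat\vt_N-\vt=-\frac{J^{-1}\nabla Q_N(\vt)}{\gamma_\infty Q(\vt)}+o_P(N^{-1/2}),\qquad\nabla Q_N(\vt)=2\sum_{k\geq1}\nabla\alpha_k(\vt)(\hat\gamma_k-\rho_k\hat\gamma_0).$$
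This proves (i) for such a criterion. With ergodic increments, $\gamma_\infty$ is constant. Then (ii) and (iii) follow from~\eqref{eq:gamma}, the Cram\'er--Wold device and Theorem~\ref{th:contrast}, because $\sum_k|\nabla\alpha_k(\vt)|r^{-k}p^{k\eta}<\infty$ for $\eta$ close to $H$.

\item \emph{Both criteria have this form.} After maximizing over $\mu'$ and $\sigma'$, the ML estimator minimizes $\ln(R_N/N)+N^{-1}\ln\det\Sigma$, where $\Sigma=\Sigma(\vt')$ and
$$R_N=\mathbf y^\top\Sigma^{-1}\mathbf y-\frac{(\one^\top\Sigma^{-1}\mathbf y)^2}{\one^\top\Sigma^{-1}\one}.$$
Write $g=g_{\vt'}$ and let $\mathcal T(\cdot)$ denote the $N\times N$ Toeplitz matrix of a symbol, so that $\Sigma=\mathcal T(g)$. The matrices $\Sigma$, $\Sigma^{-1}$ and their derivatives in $\vt'$ have bounded operator norms. Moreover, $\mathrm{Id}-\mathcal T(g)\mathcal T(1/g)=\sum_{m\notin[1,N]}u_mv_m^\top$, where the $i$-th entries of $u_m$ and $v_m$ are the Fourier coefficients of order $i-m$ of $g$ and $1/g$. These vectors and their derivatives decay exponentially with the distance from $m$ to $[1,N]$. Hence $\Sigma^{-1}-\mathcal T(1/g)$ and each of its derivatives have bounded trace norms.

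The matrix $\E[\mathbf y\mathbf y^\top]$ has a bounded operator norm. For any deterministic matrix $M$, it follows that $\E|\mathbf y^\top M\mathbf y|\leq C\|M\|_{\mathrm{tr}}$ and $\|\one^\top M\mathbf y\|_2\leq C\sqrt N\|M\|_{\mathrm{op}}$. On the rectangle $\Theta$, the $C^2$ norm is bounded by $C$ times the sum of the $L^1$ norms of the derivatives of order at most 4. Since $\one^\top\Sigma^{-1}\one\geq N/C$, we get $R_N=\mathbf y^\top\mathcal T(1/g)\mathbf y+O_P(1)$ in $C^2(\Theta)$. In the same way,
$$\partial\ln\det\Sigma=\mathrm{tr}\left(\mathcal T(1/g)\mathcal T(\partial g)\right)+O(1)=N\,\partial\langle\ln g\rangle+O(1)\quad\text{in }C^1(\Theta).$$
Now $Q_N=N^{-1}e^{\langle\ln g\rangle}\mathbf y^\top\mathcal T(1/g)\mathbf y$ is bounded away from zero in probability, so the ML criterion has the required form. The same estimates show that subtracting the sample mean from $\mathbf y$ changes $Q_N$ by $O_P(1/N)$ in $C^2(\Theta)$. This covers the Whittle estimator.\qedhere
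\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{th:BAM}}\label{sec:proofBAM}

We write $W_k=W_{k,0}(\vt)$ and keep the dot notation.

\begin{lem}\label{lem:ident}
Let $(y_n)$ be any stationary integrable sequence such that $y_0\neq0$ almost surely and $|W_k|$ has the law of $|y_0|$ for all $k\geq1$. Assume one of (a)--(d), with $y_0$ in place of $X_1$. Then $\vt$ is the only zero in $\Theta$ of the map
$$\vt'\mapsto\big(\E[f_*(W_{k,0}(\vt'))]-\E[f_*(y_0)]\big)_{k\geq1},$$
and no derivative of this map at $\vt$ in a nonzero direction vanishes.
\end{lem}

\begin{proof}
A finite signed measure on $[0,1]$ is determined by its moments. So, if $\vt'$ is a zero, $|W_{k,0}(\vt')|$ has the law of $|y_0|$ for all $k$, and $\vt$ and $\vt'$ play symmetric roles. For the same reason, if a directional derivative vanishes, the equalities $\E[W_k\dot W_k(1+W_k^2)^{-j-1}]=0$, $j\geq1$, imply $\E[\sgn(W_k)\dot W_k\mid|W_k|]=0$. Since $c_k\dot W_k=k\dot\kappa r^ky_{-k}-\dot c_kW_k$, we then have
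\begin{equation}\label{eq:odd}
k\dot\kappa r^k\,\E[\phi(W_k)y_{-k}]=\dot c_k\,\E[\phi(y_0)y_0]
\end{equation}
for every odd $\phi$ for which both expectations exist. We also note that
\begin{equation}\label{eq:ck}
c_k=1-Hp^k+O(p^{2k}),\qquad\dot c_k=(kH\dot\lambda-\dot H)p^k+O(kp^{2k}).
\end{equation}
In each case, we show that $\vt'=\vt$ and that the direction is zero.
\begin{itemize}
\item[(a)] Equating second moments gives $\rho_k(\vt)=\E[y_0y_{-k}]/\E[y_0^2]=\rho_k(\vt')$. For a general candidate $\vt'$,
$$\frac{\E[W_{k,0}(\vt')^2]}{\E[y_0^2]}=1+\frac{2r'^k}{c_k'^2}\left(\rho_k(\vt')-\rho_k(\vt)\right),$$
so that $\E[W_k\dot W_k]=0$ gives $\dot\rho_k=0$. Lemma~\ref{lem:rho} concludes.

\item[(b)] Let $\Psi(x)=\sqrt{1+x^2}$ and $\Phi_k(x)=\E[\Psi(y_0-xy_{-k})]-\E[\Psi(y_0)]$. There is an $M$ such that, for all $k$, the event $\{|y_0|\leq M,\ 1/M\leq|y_{-k}|\leq M\}$ has probability at least $1/2$. As $\Psi''>0$, there is an $\epsilon>0$, independent of $k$, such that $\Phi_k(x)-\epsilon x^2$ is convex on $[0,1]$. Moreover, $\Phi_k(0)=0$ and $\Phi_k(r^k)=\E[\Psi(c_ky_0)]-\E[\Psi(y_0)]\in[-Cp^k,0]$, and likewise for $\vt'$.

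Suppose that $r'<r$. The function $\Phi_k(x)/x-\epsilon x$ is nondecreasing, and $p'<r'^2$ because $H'<1/2$. Hence $\epsilon(r^k-r'^k)\leq C(p'/r')^k\leq Cr'^k$, which is false for large $k$. By symmetry, $r'=r$. First absolute moments then give $c_k'=c_k$ for all $k$, and $\vt'=\vt$ by~\eqref{eq:ck}.

Convexity also gives $\Phi_k'(r^k)\geq\epsilon r^k-C(p/r)^k\geq\epsilon r^k/2$ for large $k$. As $\Phi_k'(r^k)=-\E[\Psi'(c_kW_k)y_{-k}]$, equation~\eqref{eq:odd} with $\phi=\Psi'(c_k\,\cdot)$ yields $|\dot\kappa|r^{2k}\leq Cp^k$. So $\dot\kappa=0$. Then~\eqref{eq:odd} gives $\dot c_k=0$ for all $k$, and $\dot H=\dot\lambda=0$ by~\eqref{eq:ck}.

\item[(c)] By homogeneity, we may assume that $\E|y_0|^\alpha=1$. Take $\phi(x)=|x|^{\alpha-1}\sgn x$, for which $\big||x+z|^\alpha-|x|^\alpha-\alpha\phi(x)z\big|\leq C|z|^\alpha$. We apply this to $c_kW_k=y_0-r^ky_{-k}$ and to $y_0=c_kW_k+r^ky_{-k}$. Since $r^\alpha<p$, we obtain
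$$r^k\E[\phi(y_0)y_{-k}]=Hp^k(1+O(q^k)),\qquad r^k\E[\phi(W_k)y_{-k}]=Hp^k(1+O(q^k)),$$
for some $q<1$. The first relation reads $\E[\phi(y_0)y_{-k}]\sim He^{-k\lambda(1-H)}$. It also holds for $\vt'$, so $\vt'=\vt$. The second one, with~\eqref{eq:odd} and~\eqref{eq:ck}, gives $kH(\dot\kappa-\dot\lambda)+\dot H\to0$. So $\dot H=0$ and $\dot\lambda=\dot\kappa=H\dot\lambda$, whence $\dot\lambda=0$.

\item[(d)] We only use $k\in\{1,2\}$, with $h\leq1$ and constants that depend only on $\Theta$. The triangle inequality in $L^1$ gives $|c_k-c_k'|\leq|r^k-r'^k|\leq Ch|\vt-\vt'|$. On $\Theta$, we have $c_k\geq h^{H_+}/C$, and the gradient of $\ln c_k-H\ln(k\theta h)$ is $O(h)$. Hence
$$|H\ln(k\theta h)-H'\ln(k\theta'h)|\leq Ch^{1-H_+}|\vt-\vt'|,\qquad k=1,2.$$
Subtracting the two cases bounds $|H-H'|$, and the case $k=1$ then bounds $|\theta-\theta'|$. We get
$$|\vt-\vt'|\leq Ch^{1-H_+}(1+|\ln h|)\,|\vt-\vt'|,$$
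so $\vt'=\vt$ if $h$ is small enough. Equation~\eqref{eq:odd} with $\phi=\sgn$ gives $|\dot c_k|\leq k|\dot\kappa|\leq Ch|\dot\vt|$, and the same computation shows that $\dot\vt=0$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:BAM}]
Let $Z_n(\vt')=\big(2^{-k}(f_*(W_{k,n}(\vt'))-f_*(y_n))\big)_{k\geq1}\in\ell^2(\mathbb N^2)$, and let $\bar Z_N$ be the average of $Z_{K+1},\dots,Z_N$. Then $D_N=\|\Pi_K\bar Z_N\|^2$, where $\Pi_K$ keeps the coordinates $j,k\leq K$.

We have $|\nabla W_{k,n}|\leq C(|y_n|+|y_{n-k}|)$, uniformly in $k$ and on $\Theta$. So $(Z_n)$ is an integrable stationary sequence in the separable Banach space $C^1(\Theta,\ell^2(\mathbb N^2))$. The ergodic theorem holds in such spaces, almost surely and in $L^1$~\cite[Section 4.2]{Krengel}. Hence $\bar Z_N$ converges in probability to $Z=\E[Z_0|\mathcal I]$, where $\mathcal I$ is the invariant $\sigma$-field of $(y_n)$. The ranges of $Z$ and $\nabla Z$ are compact, so that $\Pi_K\bar Z_N\to Z$ in $C^1$ as well.

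Fix $\theta$ such that~\eqref{eq:rate} holds for $f_*$. Then $\bar Z_N(\vt)=O_P(N^{-1/2})$, and in particular $Z(\vt)=0$ almost surely. Almost every conditional law of $(y_n)$ given $\mathcal I$ thus satisfies the assumptions of Lemma~\ref{lem:ident}. So, almost surely, $\vt$ is the only zero of $Z$ and $B=\nabla Z(\vt)$ is injective.

Since $D_N(\hat\vt_N)\leq D_N(\vt)\to0$, we have $Z(\hat\vt_N)\to0$, and therefore $\hat\vt_N\to\vt$, in probability. With probability tending to one, $\hat\vt_N$ is then a critical point of $D_N$. This condition reads
$$(B+o_P(1))^*\left(\Pi_K\bar Z_N(\vt)+(B+o_P(1))(\hat\vt_N-\vt)\right)=0.$$
As $B$ has finite rank, $B^*\Pi_K\to B^*$ in norm, and we obtain
$$\hat\vt_N-\vt=-(B^*B)^{-1}B^*\bar Z_N(\vt)+o_P(N^{-1/2}).$$
This gives the rate. With ergodic increments, $B$ is deterministic, and asymptotic normality follows from statements (ii) and (iii) of Theorem~\ref{th:contrast}.
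\end{proof}

\section{Proof of Theorem~\ref{th:negative}}\label{sec:proofNegative}

\begin{proof}
We modulate the variogram of an fBm, in the spirit of semi-selfsimilar processes~\cite{MS}, and we randomize the phase. For $0<\operatorname{Re}z<2$,
$$|t|^z=\chi(z)\int_0^\infty(1-\cos t\xi)\,\xi^{-1-z}d\xi,\qquad\chi(z)=\frac2\pi\Gamma(1+z)\sin\frac{\pi z}2,$$
where $\Gamma$ is now Euler's function. By Stirling's formula, $|\chi(2H+i\omega)|\leq C(1+|\omega|)^3$. Let $w(x)=w_0+\sum_{j\neq0}w_je^{i\omega_jx}$, with $w_0>0$, $w_{-j}=\overline{w_j}$ and $\omega_{-j}=-\omega_j$, and assume that
\begin{equation}\label{eq:small}
\sum_{j\neq0}|w_j|(1+|\omega_j|)^3\leq\epsilon_0w_0.
\end{equation}
If $\epsilon_0$ is small enough, locally uniformly in $H$, then $w\geq w_0/2$ and the function
$$\xi\mapsto\xi^{-1-2H}\Big(w_0\chi(2H)+\sum_{j\neq0}w_j\chi(2H+i\omega_j)\xi^{-i\omega_j}\Big)$$
is positive. It is then the spectral density of a centred Gaussian process with stationary increments and variance $t^{2H}w(\ln t)$ at time $t>0$.

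Take now for $w$ a bounded stationary random function satisfying~\eqref{eq:small}, and let $X$ be this Gaussian process conditionally on $w$. Rescaling $X$ amounts to translating $w$. So $X$ is $H$-sssi, has finite moments of all orders, and $X_1\neq0$ almost surely. Given $w$, the sequence $(y_n)$ is centred Gaussian with variances $w(n\lambda)$ and, with $b_k=\ln(1-p^k)$,
\begin{equation}\label{eq:condcov}
\E[y_ny_{n-k}|w]=\frac{w(n\lambda)+r^{2k}w((n-k)\lambda)-(1-p^k)^{2H}w(n\lambda+b_k)}{2r^k},\qquad k\geq1.
\end{equation}

\begin{itemize}
\item \emph{Statement (i).} As $p$ is transcendental, the points of the compact set $\{0,b_1,b_2,\dots\}$ are distinct modulo $\lambda$. Reduction modulo $\lambda$ is thus injective on a neighbourhood of this set. So there are $\epsilon\in(0,\lambda/2)$ and a smooth $\lambda$-periodic function $\psi$ such that $\psi(x)=x$ within distance $\epsilon$ of the set. Let $\varphi$ be uniform on $[-\lambda/2,\lambda/2]$ and
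$$w(x)=\exp\left((1-2H)\psi(x+\varphi)\right).$$
As $H\to1/2$, $w-1$ tends to zero with all its derivatives. Hence~\eqref{eq:small} holds for $H$ close to $1/2$, on either side. On the event $\{|\varphi|\leq\epsilon\}$, we have $w(n\lambda)=e^{(1-2H)\varphi}$ and $w(n\lambda+b_k)=e^{(1-2H)\varphi}(1-p^k)^{1-2H}$. Equation~\eqref{eq:condcov} becomes
$$\E[y_ny_{n-k}|\varphi]=\frac12e^{(1-2H)\varphi}\left(p^{kH}+p^{k(1-H)}\right),\qquad k\geq0.$$
This is invariant under $(H,\varphi)\mapsto(1-H,-\varphi)$. The laws of $(y_n)$ for the exponents $H$ and $1-H$ therefore dominate a common measure of mass $2\epsilon/\lambda$. An estimator consistent for both would converge almost surely along a subsequence, to two different limits, which is impossible.

\item \emph{Statement (ii).} We may assume that $\delta_N\geq N^{-1/4}$. Choose positive integers $j_N\to\infty$ with $2^{-j_N}/\delta_N\to\infty$. Then choose $\omega_j\in(0,1]$ with $\omega_{j_N}\leq N^{-2}$ for all $N$. With independent uniform phases $\varphi_j$ and a small $\epsilon>0$, let
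$$w(x)=1+\epsilon\sum_{j\geq1}2^{-j}\cos(\omega_jx+\varphi_j).$$
This function is bounded and Lipschitz, so that~\eqref{eq:condcov} is $O(r^k+(p/r)^k)$, uniformly. Given $w$, the variance of $N^{-1}\sum_ny_n^2$ is thus $O(1/N)$. Its conditional mean is
$$1+\epsilon\sum_{j\geq1}2^{-j}\operatorname{Re}\left(d_{j,N}e^{i\varphi_j}\right),\qquad d_{j,N}=\frac1N\sum_{n=1}^Ne^{in\lambda\omega_j}.$$
Outside a countable set of $\lambda$, $d_{j,N}\to0$ for each $j$, which gives the convergence to 1. On the other hand, $d_{j_N,N}\to1$, so the term of index $j_N$ has an amplitude much larger than $\delta_N$. Conditioning on the other phases, we see that the conditional mean lies within $M\delta_N$ of 1 with a probability that tends to zero, for each fixed $M$.\qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{th:Poisson}}\label{sec:proofPoisson}

\begin{proof}
We choose the unit of time so that the intensity is 1, and we extend the Poisson process to $\R$. Let
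$$Z(t,\Delta;\vt')=\left(2^{-k}\Delta e^{-k\Delta}\left[f_*(W(t,\Delta;\vt'))-f_*(Y_t)\right]\right)_{k\geq1},\qquad\bar Z_L=\frac1L\sum_{0\leq t_n\leq L}Z(t_n,\Delta_n;\cdot).$$
The function $Z$ is bounded. Since $|\nabla W|\leq C(1+1/\Delta)(|Y_t|+|Y_{t-\Delta}|)$, its gradient is at most $C(|Y_t|+|Y_{t-\Delta}|)$. The estimator omits the first term of $\bar Z_L$, which is $O_P(1/L)$ in $C^1$. The last paragraph of the proof of Theorem~\ref{th:BAM} thus gives the result, once the following three points are checked.
\begin{itemize}
\item \emph{Convergence.} By the Mecke formula~\cite[Chapter 4]{LP},
\begin{equation}\label{eq:mecke}
\E[\bar Z_L|X]=\frac1L\int_0^\infty e^{-\Delta}\int_0^LZ(t,\Delta;\cdot)\,dt\,d\Delta.
\end{equation}
The Poisson process is mixing and independent of $Y$, so the invariant $\sigma$-field of the pair is the invariant $\sigma$-field $\mathcal I$ of $Y$. By the ergodic theorem and~\eqref{eq:mecke}, $\bar Z_L$ converges in probability, in $C^1$, to $Z_\infty=\int_0^\infty e^{-\Delta}\,\E[Z(0,\Delta;\cdot)|\mathcal I]\,d\Delta$.

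\item \emph{Rate at the true parameter.} The Poincar\'e inequality~\cite[Chapter 18]{LP} bounds the variance of a square-integrable Poisson functional by $\int\E[(D_x)^2]\,dx$, where $D_x$ is the change caused by adding a point at $x$. A new point in $[0,L]$ affects at most two terms of $\bar Z_L$. A new point at $x<0$ affects at most one, with probability at most $e^x$, and a new point beyond $L$ affects none. Applying the inequality to each coordinate, given $X$, we get $\|\bar Z_L(\vt)-\E[\bar Z_L(\vt)|X]\|_2=O(L^{-1/2})$.

To bound~\eqref{eq:mecke}, we use~\eqref{eq:split} with $v=e^{-\theta\Delta}$, which gives $f_*(W(t,\Delta;\vt))-f_*(Y_t)=(\Gt+\Gd)\circ T^{\theta t}$. In continuous time the dilation part telescopes:
$$\left\|\int_0^L\Gd\circ T^{\theta t}\,dt\right\|_2\leq\frac{2|b|}\theta\|F\|_2\leq C(1+1/\Delta).$$
For the translation part, we take $\lambda=\theta$ and write $\int_0^N\Gt\circ T^{\theta t}dt=\int_{-1}^0(S_N\Gt)\circ T^{\theta t}dt$ with $N=\lfloor L\rfloor$. By Lemma~\ref{lem:mart} and~\eqref{eq:translation}, the integral over $[0,L]$ has a norm at most $C(1+1/\Delta)\sqrt L$ for $L\geq1$. The weight $\Delta e^{-k\Delta}$ absorbs the factor $1+1/\Delta$. Hence $\|\bar Z_L(\vt)\|_2=O(L^{-1/2})$ for every $\theta$, and $Z_\infty(\vt)=0$.

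\item \emph{Identification.} We work under the conditional law, given $\mathcal I$, of $(\Delta,Y_0,Y_{-\Delta})$, where $\Delta$ is an independent exponential variable. For almost every value of $\Delta$, $Y_{-\Delta}$ and $Y_0$ have the same law, which is integrable and has no atom at zero. The coordinates of $Z_\infty$ are moments in the variable $e^{-\Delta}$. So, if $Z_\infty(\vt')=0$, then $|W(0,\Delta;\vt')|$ and $|W(0,\Delta;\vt)|$ have the law of $|Y_0|$ for almost every $\Delta$. Similarly, if a directional derivative of $Z_\infty$ vanishes at $\vt$, so does that of $\E[f_*(W(0,\Delta;\cdot))]$ for almost every $\Delta$. Choose $h\leq h_0$ such that $h$ and $2h$ avoid these null sets. Case (d) of the proof of Lemma~\ref{lem:ident} involves only the laws of $(Y_0,Y_{-h})$ and $(Y_0,Y_{-2h})$. It shows that $\vt$ is the only zero of $Z_\infty$ and that $\nabla Z_\infty(\vt)$ is injective.\qedhere
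\end{itemize}
\end{proof}

\end{document}
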